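# GEBO: Robust Policy Evaluation over Generative Uncertainty Sets without a Distribution-Shift Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget on the training loss of a generative world model defines a non-rectangular uncertainty set. The recent GIRO algorithm evaluates a policy against such a set at rate $N^{-1/2}$, but approximation and distribution-shift errors remain in both its value gap and its constraint violation. We remove these errors by letting the adversary return an ensemble. For any family of likelihood-based models, $N$ rounds of supervised fine-tuning give a model that satisfies the loss budget exactly. Its value exceeds the worst-case value by at most $\tilde O((1-\gamma)^{-2}N^{-1})$ plus the fine-tuning error. The constant is universal, and no coverage, smoothness or realizability condition is needed. A lower bound shows that this rate is optimal, up to logarithms, for methods that aggregate models fitted by weighted likelihood. For diffusion models with linear score parameterization, the method runs in polynomial time without an oracle. We also give a global guarantee for policy improvement.

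## 1 Introduction

Offline model-based reinforcement learning (RL) trains a policy inside a simulator fitted to logged transitions. Since the policy can exploit the simulator's mistakes, it is natural to evaluate it against the least favorable simulator that still fits the data.

GIRO (Anonymous, 2026) formalizes this idea for diffusion models and variational autoencoders (VAEs), following Wen & Yang (2026). Its uncertainty set $\Xi$ contains the parameters whose training loss $J$ is at most $\tau$. Write $H=1/(1-\gamma)$. Theorem 1 of that paper bounds the expected value gap and constraint violation after $N$ steps by

$$O\!\left(H/\sqrt N\right)+2H\max\{\epsilon_1,\epsilon_2\}\qquad\text{and}\qquad O\!\left(1/\sqrt N+\max\{\epsilon_1,\epsilon_2\}\right).\tag{1}$$

The hidden constants depend on the model family. Here $\epsilon_1$ is an approximation error under the unknown worst-case dynamics, and $\epsilon_2$ grows with the Hellinger distance between the data and the worst-case occupancy. Neither decreases with $N$, and $\epsilon_2$ is large in the very situation that calls for robustness. This is a limitation of the algorithm as well as the analysis. We give an instance with $\epsilon_1=0$ on which every GIRO iterate is far from feasible or far from optimal.

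We introduce Geometric Ensemble Boosting (GEBO). It combines models by an *unnormalized* geometric mean, whose missing mass ends the episode. Under this operation the training loss is linear and the value is convex. Each round fine-tunes models to explain the data while making the current high-reward transitions unlikely. Clipping this objective lets its own decrease control the second-order error, so no regularity constant appears. In place of (1) we obtain

$$\tilde O\!\left(H^2/N\right)+\epsilon_{\rm fit}\qquad\text{and}\qquad 0,$$

where $\epsilon_{\rm fit}$ is the error of a supervised training problem. It is zero under exact training, for every family and every data distribution.

The result has two qualifications. First, for general neural networks we assume that training succeeds up to $\epsilon_{\rm fit}$. For linear scores we prove an end-to-end guarantee instead. Second, the output is an ensemble. On Euclidean state spaces it can be turned into an ordinary transition kernel, and then into a single network at the price of a representation error. Some such price is necessary: finding a near-worst-case single network is NP-hard on instances that GEBO handles in polynomial time.

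## 2 Related Work

**Distributionally Robust RL.** Non-rectangular robust evaluation is NP-hard in general (Wiesemann et al., 2013). For finite MDPs with convex uncertainty sets, Li et al. (2026) give two methods. Their Langevin method has an iteration bound exponential in the dimension, and their conservative policy iteration retains an error proportional to a degree of non-rectangularity. Li et al. (2021) reach stationary points over a conditional relative entropy ball, and Kumar et al. (2025) treat tabular $L_p$ balls. Kitamura et al. (2026) show that policy improvement is NP-hard even for finite uncertainty sets.

**RL using Generative World Models.** Sets of models that fit the data underlie the statistical guarantees of Uehara & Sun (2022) and the algorithms of Rigter et al. (2022), Chen et al. (2025) and Wen et al. (2026). Wen & Yang (2026) solve the static problem at rate $N^{-1/2}$, given exact solutions of its Lagrangian. GIRO is the closest work to ours. We know of no earlier reduction from the sequential problem to per-transition training that has vanishing error for arbitrary families.

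**Techniques.** Convexity in log transition probabilities is the basis of geometric programming for Markov models (Cubuktepe et al., 2017). The associated logarithmic lower bound on the value is familiar from policy search (Dayan & Hinton, 1997; Le Roux, 2016). Our iteration is a Frank–Wolfe method (Jaggi, 2013), as is the policy boosting of Brukhim et al. (2022). Normalized geometric ensembles appear in Grover & Ermon (2018) and Skreta et al. (2025), and halting on disagreement appears in Kidambi et al. (2020). We also use the two-point Lagrangian search of Jain & Vazirani (2001) and smoothing in the manner of Nesterov (2005).

## 3 Preliminaries

**MDPs and Generative Models.** All spaces are standard Borel. We have states $\mathcal S$, actions $\mathcal A$, rewards $R\in[0,1]$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. Write $x=(s,a)$. For a stationary policy $\pi$, let $r_\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}R(s,a)$.

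A simulator draws $z\in\mathcal Z$ and moves to a known state $o(x,z)$. A *model* is a measurable density $q(z|x)>0$, relative to a reference measure $dz$, with $\int q(z|x)\,dz\le1$. With the remaining probability the episode *halts*. A model that never halts is *normalized*.

**Loss-Budget Uncertainty Sets.** Given a distribution $\mathcal D$ of pairs $(x,z)$ and an arbitrary family of models $\{p_\xi\}$, define

$$J(q)=\mathbb E_{\mathcal D}[-\log q(z|x)],\qquad \Xi=\{\xi:J(p_\xi)\le\tau\}.$$

This covers both of GIRO's constructions, up to a constant absorbed in $\tau$.

- For a diffusion model, $z$ is the denoising path and $\mathcal D$ applies forward noise to the observed next state. Then $J$ is the weighted denoising loss (Ho et al., 2020). In continuous time, one uses Girsanov densities relative to the pretrained path law.
- For a VAE, $z$ is the pair of latent variable and next state, and $\mathcal D$ uses the frozen encoder. Then $J$ is the negative ELBO.

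We write $J(\xi)=J(p_\xi)$ and assume that it is finite. As in GIRO's analysis, $J$ is evaluated exactly. The pretrained model $\xi_0$ has slack $\zeta=\tau-J(\xi_0)>0$, and $\kappa\ge1$ is a number with $J(\xi)\ge\tau-\kappa\zeta$ for all $\xi$. If $\xi_0$ minimizes the loss, we can take $\kappa=1$.

**Values.** A halted episode earns a constant $\underline r\in[0,1]$ per step. We require $\underline r\le r_\pi(o(x,z))$ for all $x$ and almost all $z$. The default $\underline r=0$ is always allowed, and the choice does not affect normalized models.

For any nonnegative kernel $q$, define the path measure

$$d\mathbb M_t^q=\rho(ds_0)\prod_{k<t}\pi(da_k|s_k)\,q(z_k|x_k)\,dz_k,\qquad s_{k+1}=o(x_k,z_k).$$

With $c=r_\pi-\underline r$, the value of a model from $\rho$ is

$$V_\pi(q)=\mathbb E_\rho r_\pi+\gamma H\underline r+F(q),\qquad F(q)=\sum_{t\ge1}\gamma^t\int c(s_t)\,d\mathbb M_t^q.\tag{2}$$

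In this sum $0\le c(s_t)\le1$ almost everywhere. The worst-case value is $V_\pi^*=\inf_{\xi\in\Xi}V_\pi(p_\xi)$.

## 4 Geometric Ensemble Construction

Given models $p_1,\dots,p_k$ and a probability vector $w$, their *geometric ensemble* is $q=\prod_jp_j^{w_j}$.

**Lemma 1.** *The ensemble $q$ is a model, and*

$$J(q)=\sum_jw_jJ(p_j),\qquad V_\pi(q)\le\sum_jw_jV_\pi(p_j).$$

*To sample it exactly, draw $z$ from $\sum_jw_jp_j$, keep it with probability $q/\sum_jw_jp_j$, and halt otherwise.*

**Conditional Diffusion Model.** For Gaussian denoising steps with means $m_j$ and average $\bar m=\sum_jw_jm_j$, completing the square gives

$$\prod_j\mathcal N(y;m_j,\sigma^2I)^{w_j}=\mathcal N(y;\bar m,\sigma^2I)\exp\Big(-\frac1{2\sigma^2}\sum_jw_j\|m_j-\bar m\|^2\Big).$$

The ensemble thus follows the averaged score and halts at a rate set by its members' disagreement.

**Conditional VAE.** The sampler in Lemma 1 evaluates only priors and decoders. It never needs the marginal likelihood of the next state.

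We write $\mathcal E$ for the set of finite ensembles of the family with $J(q)\le\tau$. It contains $p_\xi$ for every $\xi\in\Xi$.

## 5 Robust Algorithm and Convergence Results

### 5.1 Algorithm Design

Fix a number of rounds $N\ge8$ and set

$$T=\lceil H\log N\rceil,\qquad B=\log(NT),\qquad M=TB.$$

Then $B>3$, $2H\le T\le HB$ and $M\ge9$. Let $F_T$ be the sum in (2) restricted to $t\le T$. Since $\gamma^T\le1/N$, every model satisfies $0\le F-F_T\le H/N$.

Given the current model $q$, we score a candidate $p$ by

$$\ell_q(p)=\sum_{t=1}^T\gamma^t\int c(s_t)\,S_t\,d\mathbb M_t^q,\qquad S_t=\sum_{k<t}\max\Big\{\log\frac{p(z_k|x_k)}{q(z_k|x_k)},\,-B\Big\}.\tag{3}$$

Exchanging the sums shows that $\ell_q$ is a supervised loss. Its examples are transitions generated by $q$, each weighted by the discounted reward that followed it. The candidate is never rolled out.

**Assumption 1.** *For $\lambda\ge0$, a call $\mathrm{FineTune}(q,\lambda)$ returns a parameter $\xi$, possibly outside $\Xi$, such that*

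$$\ell_q(p_\xi)+\lambda J(\xi)\le\ell_q(p_{\xi'})+\lambda J(\xi')+\epsilon_{\rm fit}\qquad\text{for all }\xi'\in\Xi.$$

Unconstrained minimization to accuracy $\epsilon_{\rm fit}$ satisfies this assumption, so no projection onto $\Xi$ is required.

**Algorithm 1: Robust Policy Evaluation (GEBO)**

1. Set $q_0=p_{\xi_0}$.
2. For $i=0,\dots,N-1$, obtain $p_i$ from Algorithm 2 with input $q_i$. Set $q_{i+1}=q_i^{1-\beta_i}p_i^{\beta_i}$, where $\beta_i=4/(i+4M)$.
3. Return $q_N$.

**Algorithm 2: Budgeted Fine-Tuning**

1. Set $\lambda_-=0$ and $\xi_-=\mathrm{FineTune}(q,0)$. If $J(\xi_-)\le\tau$, return $p_{\xi_-}$.
2. Set $\lambda_+=2HM/\zeta$ and $\xi_+=\xi_0$.
3. Repeat $m=\lceil\log_2(2\kappa MN)\rceil$ times: put $\lambda=(\lambda_-+\lambda_+)/2$ and $\xi=\mathrm{FineTune}(q,\lambda)$. Replace $(\lambda_+,\xi_+)$ by $(\lambda,\xi)$ if $J(\xi)\le\tau$, and replace $(\lambda_-,\xi_-)$ otherwise.
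4. Return $p_{\xi_-}^{w}p_{\xi_+}^{1-w}$, where $wJ(\xi_-)+(1-w)J(\xi_+)=\tau$.

### 5.2 Convergence Results

We first relate the supervised loss to the value, and then analyze evaluation and improvement. All proofs are in Appendix A.

#### 5.2.1 Translation of the Value into a Supervised Loss

**Lemma 2.** *Let $p,q$ be models and $0<\beta\le1/M$. Put $\bar q=q^{1-\beta}\max\{p,e^{-B}q\}^\beta$. Then*

$$-HM\le\ell_q(p)\le F_T(p)-F_T(q)+\frac{2H}N,\tag{4}$$

$$F_T(q^{1-\beta}p^\beta)\le F_T(\bar q)\le F_T(q)+\beta\Big(1-\frac{\beta M}2\Big)\ell_q(p)+\frac{\beta^2HM}2.\tag{5}$$

**Remark 1.** By (4), any model with a lower value is detected on rollouts of the *current* model. The worst-case occupancy never enters the argument, which is why no analogue of $\epsilon_2$ arises.

**Lemma 3.** *Under Assumption 1, Algorithm 2 returns $p\in\mathcal E$ with*

$$\ell_q(p)\le\inf_{\xi\in\Xi}\ell_q(p_\xi)+\frac HN+\epsilon_{\rm fit}.$$

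#### 5.2.2 Inner Loop Convergence Results

**Theorem 1 (Convergence of robust policy evaluation).** *Under Assumption 1, Algorithm 1 makes at most $N(m+1)$ fine-tuning calls, and its output satisfies*

$$V_\pi(q_N)-V_\pi^*\le\frac{9\log^2(NT)}{(1-\gamma)^2N}+\epsilon_{\rm fit}\qquad\text{and}\qquad J(q_N)\le\tau.$$

The bound does not depend on the dimension, the budget or the data distribution. The error $\epsilon_{\rm fit}$ neither accumulates over rounds nor affects feasibility. Like (1), the guarantee is one-sided: an ensemble from a narrow family may be more pessimistic than every member of $\Xi$.

On the state spaces where diffusion models and VAEs operate, halting can be removed.

**Proposition 1 (Normalized and single-network outputs).** *Let $\mathcal S=\mathbb R^n$, let $z=(y,s')$ range over a Euclidean space with Lebesgue measure, and let $o(x,z)=s'$. Suppose that the family is normalized, and take $\underline r=\operatorname{ess\,inf}r_\pi$. For every $q\in\mathcal E$ and $\omega\in(0,1)$, there is a normalized model $\tilde q$ with*

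$$J(\tilde q)\le\tau,\qquad V_\pi(\tilde q)\le V_\pi(q)+2\omega H^2.$$

*Moreover, every $\xi\in\Xi$ satisfies $V_\pi(p_\xi)\le V_\pi(\tilde q)+\sqrt{H^3\epsilon_{\rm rep}(\xi)/2}$. Here $\epsilon_{\rm rep}(\xi)$ is the divergence $\mathrm{KL}(\tilde q\,\|\,p_\xi)$ between next-state laws, averaged over the normalized discounted occupancy of $\tilde q$.*

The construction sends the halting mass to a small set on which $r_\pi$ is nearly minimal, so carrying it out requires knowing such a set. Taking $\omega=1/N$ changes the constant in Theorem 1 from 9 to 10. If the family contains $\tilde q$, we obtain a member of $\Xi$ with that guarantee. Otherwise, distillation adds a representation error, which can be large for a narrow family.

We next dispense with Assumption 1 for linear scores. Let $z=(y_K,\dots,y_0)$, $s'=y_0$, $y_K\sim\mathcal N(0,I)$, and

$$y_{j-1}\sim\mathcal N\big(m_j(x,y_j)+\Phi_j(x,y_j)\xi,\ \sigma_j^2I\big),\qquad\xi\in\mathbb R^d.\tag{6}$$

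The maps $m_j$ and $\Phi_j$ may be arbitrary frozen networks. Suppose that $C(x,z):=\sum_j\Phi_j^\top\Phi_j/\sigma_j^2\preceq lI$, which is GIRO's $l$-smoothness condition. Suppose also that the quadratic $J$ is given and strictly convex, so that $\Xi$ is an ellipsoid, of diameter $D$.

**Theorem 2 (Polynomial-time evaluation).** *For the family (6), put $L=3+lD^2$. A version of Algorithm 1 that uses $dN^2$ sampled rollouts per round and no oracle returns $q_N$ with*

$$\mathbb E\,V_\pi(q_N)-V_\pi^*\le\frac{18L\log(NT)}{(1-\gamma)^2N}\qquad\text{and}\qquad J(q_N)\le\tau\ \text{ surely}.$$

*Its expected number of arithmetic operations and function evaluations is polynomial in $d,K,H,L,N$ and the state dimension.*

#### 5.2.3 Outer Loop Convergence

GIRO's Theorem 2 gives approximate stationarity, with a residual inherited from (1). Given a planner for ordinary MDPs, the estimates above give a global guarantee.

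Take $\underline r=0$, a reference policy $\pi_{\rm ref}$ and $\Gamma\ge1$. Let $\Pi$ consist of the stationary policies with $\mathrm{KL}_\pi(s):=\mathrm{KL}(\pi(\cdot|s)\|\pi_{\rm ref}(\cdot|s))\le\Gamma$ at every state. For finite $\mathcal A$, a uniform reference and $\Gamma\ge\log|\mathcal A|$ give all stationary policies.

Suppose that $\theta:=(H^4B^2\Gamma/N)^{1/3}\le1$, and define the regularized reward

$$c_\pi=(1-\theta)r_\pi+\theta\,(1-\mathrm{KL}_\pi/\Gamma)\in[0,1].$$

Run Algorithm 1 with the constant step $\beta=1/(\theta N)$. In round $i$, let $\pi_i\in\Pi$ be optimal at every state for this regularized reward in the model $q_i$. Form (3) with $\pi=\pi_i$ and $c=c_{\pi_i}$. Return the policy $\hat\pi$ from the round with the largest $\ell_{q_i}(p_i)$.

**Theorem 3 (Convergence of robust policy improvement).** *Under Assumption 1,*

$$V_{\hat\pi}^*\ \ge\ \sup_{\pi\in\Pi}\inf_{q\in\mathcal E}V_\pi(q)-15\Big(\frac{H^7B^2\Gamma}N\Big)^{1/3}-\epsilon_{\rm fit}.$$

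The benchmark is the optimal robust value against all feasible ensembles. It equals $\sup_{\pi\in\Pi}V_\pi^*$ whenever ensembles are no more harmful than members of $\Xi$. By Proposition 1, this holds for the family of all normalized models of finite loss when $R$ vanishes on a set of states of positive measure. For narrow families the benchmark can be smaller.

## 6 Examples and Lower Bounds

We report no experiments, and assess the guarantees through three constructions. The first shows that a sharper analysis cannot remove GIRO's residual.

**Proposition 2.** *There is an instance with $\epsilon_1=0$ on which, for all step sizes and tolerances, every GIRO iterate has $J(\xi)>\tau+0.1$ or $V_\pi(p_\xi)-V_\pi^*\ge\gamma H/5$. On this instance GEBO yields a single member of $\Xi$ satisfying the bounds of Theorem 1.*

The second concerns the rate. A *likelihood query* asks for a family member that minimizes $\int\log p_\xi\,d\sigma$, to any chosen positive accuracy. Here $\sigma$ is any finite signed measure obtained by reweighting data and rollout distributions. An *aggregate* is a model whose density at $(x,z)$ is an arbitrary measurable function of the densities there of the pretrained and returned models.

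**Theorem 4 (Optimality of the rate).** *Let $\gamma\ge1/2$ and $N\ge H$. There is an instance, and a valid way of answering queries, such that after any $N$ adaptive likelihood queries every aggregate $q$ with $J(q)\le\tau$ satisfies*

$$V_\pi(q)-V_\pi^*\ge\frac1{2048(1-\gamma)^2N}.$$

*On this instance all of GEBO's calls are likelihood queries, and its output is an aggregate.*

The third shows that the adversary must be allowed to leave the family.

**Proposition 3.** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns $\xi\in\Xi$ with expected value gap at most $\gamma H/2$ on all instances of (6). This holds even when $L$ is polynomially bounded and a zero-reward half-space is known.*

## 7 Conclusion

Robust evaluation under a training-loss budget reduces to $\tilde O(H^2/\epsilon)$ supervised fine-tuning calls, with exact feasibility and no distribution-shift error. This number is optimal up to logarithms for aggregates of likelihood queries. It remains open whether other kinds of queries allow a faster rate, and whether the rate for policy improvement is sharp.

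## A Theoretical Proofs

### A.1 Ensembles and the Supervised Loss

Throughout, $\delta=e^{-B}=1/(NT)$ and $S_\pm=\max\{\pm S,0\}$.

**Proof of Lemma 1.** The AM–GM inequality gives $q\le\sum_jw_jp_j$. Hence $q$ is a model and the sampler is valid. The loss identity follows by taking logarithms. Applying AM–GM to the products $\prod_{k<t}p_j(z_k|x_k)$ gives $\mathbb M_t^q\le\sum_jw_j\mathbb M_t^{p_j}$. The value inequality follows from (2), because $c\ge0$. □

**Proof of Lemma 2.** For $t\le T$ we have $S_t\ge-M$, which gives the lower bound in (4). Since $\max\{p,\delta q\}\le p+\delta q$,

$$e^{S_t}\,d\mathbb M_t^q\le d\mathbb M_t^{p+\delta q},\qquad\text{and hence}\qquad\int e^{S_t}\,d\mathbb M_t^q\le(1+\delta)^t.\tag{7}$$

Expand the product defining $\mathbb M_t^{p+\delta q}$. A term with $j$ factors $\delta q$ has mass at most $\delta^j$. For $t\le T$, the terms other than $\mathbb M_t^p$ therefore have total mass at most $(1+\delta)^t-1\le e^{1/N}-1\le2/N$. Using $S_t\le e^{S_t}-1$ and $0\le c\le1$, we get

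$$\int cS_t\,d\mathbb M_t^q\le\int c\,d\mathbb M_t^p-\int c\,d\mathbb M_t^q+\frac2N.$$

Summing with weights $\gamma^t$ proves (4).

The first inequality in (5) holds because $q^{1-\beta}p^\beta\le\bar q$ and $c\ge0$. For the second, note that $d\mathbb M_t^{\bar q}=e^{\beta S_t}d\mathbb M_t^q$. For every real $S$,

$$e^{\beta S}\le1+\beta S+\beta^2e^S+\tfrac12\beta^2S_-^2.\tag{8}$$

This follows from the power series when $S\ge0$, and from Taylor's theorem when $S<0$. If $S\ge-M$, then

$$S_-^2\le MS_-=M(S_+-S)\le M(e^{S-1}-S).\tag{9}$$

Combining (8) and (9) gives

$$e^{\beta S_t}\le1+\beta\Big(1-\frac{\beta M}2\Big)S_t+\beta^2\Big(1+\frac M{2e}\Big)e^{S_t}.$$

Multiply by $\gamma^tc(s_t)$, integrate, and sum over $t\le T$. By (7), the last term contributes at most $\beta^2H(1+M/(2e))e^{1/N}$. This is at most $\beta^2HM/2$, because $M\ge9$ and $N\ge8$. □

**Proof of Lemma 3.** Put $\ell(\xi)=\ell_q(p_\xi)$ and $\ell^*=\inf_\Xi\ell$. By Assumption 1, the result of every call satisfies

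$$\ell(\xi)+\lambda(J(\xi)-\tau)\le\ell^*+\epsilon_{\rm fit}.\tag{10}$$

This settles the case in which step 1 returns. The initial pair $(\lambda_+,\xi_0)$ also satisfies (10), since (4) gives $\ell(\xi_0)-\ell^*\le2H+HM\le\lambda_+\zeta$. Both stored pairs therefore satisfy (10) throughout, and $J(\xi_+)\le\tau<J(\xi_-)$.

At the end, $\lambda_+-\lambda_-\le H/(\kappa\zeta N)$. The choice of $w$ gives

$$a:=w(J(\xi_-)-\tau)=(1-w)(\tau-J(\xi_+))\in[0,\kappa\zeta].$$

Since $\ell_q$ is convex in $\log p$,

$$\ell_q(p)\le w\ell(\xi_-)+(1-w)\ell(\xi_+)\le\ell^*+\epsilon_{\rm fit}+(\lambda_+-\lambda_-)a\le\ell^*+\epsilon_{\rm fit}+\frac HN.$$

Finally, $J(p)=\tau$ by Lemma 1. □

### A.2 Convergence of the Inner Loop

**Proof of Theorem 1.** Lemmas 1 and 3 show by induction that every $q_i$ lies in $\mathcal E$. Fix $\xi\in\Xi$ and put

$$g_i=F_T(q_i)-F_T(p_\xi)-\frac{3H}N-\epsilon_{\rm fit}.$$

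Lemma 3 and (4) give $\ell_{q_i}(p_i)\le-g_i$. Since $\beta_i\le1/M$, the number $b_i=\beta_i(1-\beta_iM/2)$ lies in $[\beta_i/2,1]$. By (5),

$$g_{i+1}\le(1-b_i)g_i+\tfrac12\beta_i^2HM.\tag{11}$$

We claim that $g_i\le8HM/k$, where $k=i+4M$. This holds for $i=0$ because $g_0\le H$. If it holds for $i$, then

$$g_{i+1}\le\Big(1-\frac2k\Big)\frac{8HM}k+\frac{8HM}{k^2}=\frac{8HM(k-1)}{k^2}\le\frac{8HM}{k+1}.$$

Adding the truncation error gives

$$V_\pi(q_N)-V_\pi(p_\xi)\le\frac{(8M+4)H}N+\epsilon_{\rm fit}\le\frac{9H^2B^2}N+\epsilon_{\rm fit},$$

where we used $9\le M\le HB^2$. Since $\xi\in\Xi$ was arbitrary, the theorem follows. □

**Proof of Proposition 1.** Put $\hat q=q^{1-\omega}p_{\xi_0}^\omega$. By Lemma 1, $J(\hat q)\le\tau-\omega\zeta$ and $V_\pi(\hat q)\le V_\pi(q)+\omega H$.

The set $\{r_\pi\le\underline r+\omega\}$ has positive Lebesgue measure, so it splits into arbitrarily many pieces of positive measure. One such piece $G$ satisfies $\mathcal D(s\in G)\log(1/\omega)\le\omega\zeta$. Let $\nu$ be a bounded probability density on $\{z:s'\in G\}$. Let $\chi(x)=\omega$ if $s\in G$, and $\chi(x)=1$ otherwise. Define

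$$\tilde q(z|x)=\chi(x)\hat q(z|x)+\Big(1-\chi(x)\int\hat q(z'|x)\,dz'\Big)\nu(z).$$

This model is normalized. Since $\tilde q\ge\chi\hat q$, we have $J(\tilde q)\le J(\hat q)+\mathcal D(s\in G)\log(1/\omega)\le\tau$.

Before the first draw from $\nu$, the path measure is dominated by that of $\hat q$. This part contributes at most $F(\hat q)$ to $F(\tilde q)$. The first draw from $\nu$ lands in $G$, and each step from $G$ leaves it with probability at most $\omega$. Thus, $j$ steps after that draw, the conditional mean of $c$ is at most $(j+1)\omega$. This part contributes at most $\sum_{j\ge0}\gamma^j(j+1)\omega=\omega H^2$. The first claim follows.

For the second claim, draw an independent time $t$ with probability $(1-\gamma)\gamma^t$. For normalized models, $V_\pi=H\,\mathbb E\,r_\pi(s_t)$. Consider the laws of $(t,s_0,a_0,\dots,s_t)$ under $\tilde q$ and $p_\xi$. By the chain rule, their KL divergence is

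$$\sum_{k\ge0}\gamma^{k+1}\,\mathbb E_{\tilde q}\,\mathrm{KL}\big(\tilde q(s'|x_k)\,\|\,p_\xi(s'|x_k)\big)=\gamma H\epsilon_{\rm rep}(\xi).$$

Pinsker's inequality completes the proof. □

**Proof of Theorem 2.** Remove the clipping from (3), and use $M=TL\ge9$ in the step sizes. In each round we will choose a single $\xi\in\Xi$, so feasibility follows from Lemma 1. Now $e^{S_t}d\mathbb M_t^q=d\mathbb M_t^p$. Hence $\ell_q(p)\le F_T(p)-F_T(q)$ and $\int e^{S_t}d\mathbb M_t^q\le1$.

*Descent.* Let $\bar\xi\in\Xi$ be the weighted mean of the parameters in the current ensemble $q$. The log-density is concave in $\xi$, so $q\le p_{\bar\xi}$. Put $v=\xi-\bar\xi$ and

$$G_t=\sum_{k<t}\nabla_\xi\log p_{\bar\xi}(z_k|x_k),\qquad C_t=\sum_{k<t}C(x_k,z_k).$$

Because the log-density is quadratic,

$$S_t=\sum_{k<t}\log\frac{p_{\bar\xi}(z_k|x_k)}{q(z_k|x_k)}+v^\top G_t-\tfrac12v^\top C_tv\ \ge\ v^\top G_t-\frac M2.\tag{12}$$

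Under $p_{\bar\xi}$, the vector $G_t$ is a sum of martingale differences $\Phi_j^\top\varepsilon_j/\sigma_j$, with standard Gaussian $\varepsilon_j$. Since $q\le p_{\bar\xi}$, it follows that

$$\int G_tG_t^\top\,d\mathbb M_t^q\preceq tlI.\tag{13}$$

Write $S=S_t$ and $Y=v^\top G_t$. By (12), $S_-^2\le S_-|Y|+MS_-/2$. Since $S_-|Y|\le(S_-^2+Y^2)/2$, we get $S_-^2\le Y^2+MS_-$. Use this in place of the first inequality in (9). By (13), $\int Y^2d\mathbb M_t^q\le TlD^2\le M$. The proof of Lemma 2 then gives

$$F_T(q^{1-\beta}p_\xi^\beta)\le F_T(q)+\beta(1-\beta M/2)\,\ell_q(p_\xi)+\beta^2HM.\tag{14}$$

*Fine-tuning.* By (12), up to a constant, $\ell_q(p_\xi)=a^\top v-\frac12v^\top Av$, where

$$a=\sum_{t=1}^T\gamma^t\int cG_t\,d\mathbb M_t^q,\qquad A=\sum_{t=1}^T\gamma^t\int cC_t\,d\mathbb M_t^q.$$

One rollout gives unbiased estimates of both, using $R(x_t)-\underline r$ for $c(s_t)$. By (13) and $\sum_tt\gamma^t\le H^2$, their root-mean-square Euclidean and Frobenius norms are at most $H^2\sqrt{dl}$ and $H^2l\sqrt d$. After averaging $dN^2$ rollouts, the expected uniform error of the quadratic over $\Xi$ is at most

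$$H^2\big(\sqrt l\,D+lD^2/2\big)/N\le H^2L/N.$$

A possibly indefinite quadratic can be minimized over an ellipsoid, to within a fraction $\varepsilon$ of its range, in $\mathrm{poly}(d,\log(1/\varepsilon))$ arithmetic operations (Ye, 1992). Minimize the estimated quadratic over $\Xi$ to additive accuracy $H/N$. Conditionally on the past, the expected excess of $\ell_q$ is then at most $\epsilon=(2H^2L+H)/N$.

*Conclusion.* Fix $\xi^*\in\Xi$ and put $g_i=\mathbb E F_T(q_i)-F_T(p_{\xi^*})-\epsilon$. By (14), recursion (11) holds with its last term doubled. The same induction gives $g_N\le16HM/N$. Since $2HL\le M$, the expected gap is at most

$$\frac{16HM+2H^2L+2H}N\le\frac{18HM}N\le\frac{18H^2BL}N.\qquad\square$$

### A.3 Convergence of the Outer Loop

**Proof of Theorem 3.** Put $\alpha=\theta/\Gamma$. For a bounded function $Q$ on $\mathcal A$, define

$$\Omega_s(Q)=\max_{\nu:\ \mathrm{KL}(\nu\|\pi_{\rm ref}(\cdot|s))\le\Gamma}\big\{\mathbb E_\nu Q+\alpha\big(\Gamma-\mathrm{KL}(\nu\|\pi_{\rm ref}(\cdot|s))\big)\big\}.$$

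This map is monotone and 1-Lipschitz in the supremum norm. For every $\alpha'\ge\alpha$, the Gibbs variational formula bounds it by $\alpha'\Gamma+\alpha'\log\mathbb E_{\pi_{\rm ref}}e^{Q/\alpha'}$. Equality holds at the least $\alpha'\ge\alpha$ for which $\nu\propto\pi_{\rm ref}e^{Q/\alpha'}$ is feasible, and that $\nu$ is the maximizer. Apply the bound to $Q+E$ with the same $\alpha'$. Hoeffding's lemma gives

$$\Omega_s(Q+E)\le\Omega_s(Q)+\mathbb E_\nu E+\frac{\|E\|_\infty^2}{2\alpha}.\tag{15}$$

Let $U_q$ and $Q_q$ solve

$$U_q(s)=\Omega_s(Q_q(s,\cdot)),\qquad Q_q(x)=(1-\theta)R(x)+\gamma\int q(z|x)U_q(o(x,z))\,dz.$$

Write $U(q)=\mathbb E_\rho U_q$ and $W_\pi(q)=\sum_{t\ge0}\gamma^t\int c_\pi\,d\mathbb M_t^q$. For a model $q$, the contraction property gives $0\le U_q\le H$ and $U(q)=\max_{\pi\in\Pi}W_\pi(q)$. Also $|W_\pi(q)-V_\pi(q)|\le\theta H$. Lemmas 2 and 3 apply with $c=c_\pi$, since their proofs use only $0\le c\le1$. The step size is admissible because $\beta M\le HB^2/(\theta N)\le\theta^2\le1$.

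*One round.* Write $q=q_i$, $p=p_i$, $\pi=\pi_i$ and $\ell_i=\ell_{q_i}(p_i)$, and take $\bar q$ from Lemma 2. From $\delta^\beta\ge1-\beta B$ and AM–GM,

$$(1-\beta B)q\le\bar q\le(1-\beta)q+\beta(p+\delta q)\le q+\beta p.$$

In particular, $\bar q$ has mass at most $1+\delta$. Its Bellman operator is therefore a contraction with modulus $\bar\gamma=\gamma(1+\delta)\le1-1/(2H)$. Subtracting the Bellman equations gives

$$\|Q_{\bar q}-Q_q\|_\infty\le\beta BH+\bar\gamma\|Q_{\bar q}-Q_q\|_\infty,$$

so this norm is at most $2\beta BH^2$.

Apply (15) at each state with $E=Q_{\bar q}-Q_q$. It shows that $U_{\bar q}$ exceeds its one-step backup under $(\pi,\bar q)$ by at most $2\beta^2B^2H^4/\alpha$. Iterating this inequality and using $q_{i+1}\le\bar q$, we get

$$U(q_{i+1})\le U(\bar q)\le W_\pi(\bar q)+4\beta^2B^2H^5/\alpha.$$

In $W_\pi(\bar q)-W_\pi(q)$, the terms with $t\le T$ are bounded by (5). For the remaining terms, use $e^{\beta S}-1\le\beta e^S$ and (7). They total at most $\beta\sum_{t>T}\bar\gamma^t\le2\beta H\gamma^Te^{1/N}\le3\beta H/N$. Since $W_\pi(q)=U(q_i)$,

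$$U(q_{i+1})\le U(q_i)+\beta\Big(1-\frac{\beta M}2\Big)\ell_i+\beta^2\Big(\frac{HM}2+\frac{4B^2H^5}\alpha\Big)+\frac{3\beta H}N.$$

*Summation.* Sum over $i$, using $0\le U\le H$ and $1-\beta M/2\ge1/2$. This gives

$$-\max_i\ell_i\le\frac{2H}{\beta N}+\beta HM+\frac{8\beta B^2H^5}\alpha+\frac{6H}N\le11\theta H+\frac{6H}N.\tag{16}$$

*Optimality.* For every $i$ and every $\xi\in\Xi$, Lemma 3, (4) and the truncation bound give

$$\ell_i\le W_{\pi_i}(p_\xi)-U(q_i)+4H/N+\epsilon_{\rm fit}.$$

Since $q_i\in\mathcal E$, we also have $U(q_i)\ge\sup_{\pi\in\Pi}\inf_{q\in\mathcal E}V_\pi(q)-\theta H$. By (16), $V_{\hat\pi}(p_\xi)$ falls short of the benchmark by at most $13\theta H+10H/N+\epsilon_{\rm fit}$. Finally, $1/N\le\theta/9$, so the first two terms total at most $15\theta H$. □

### A.4 Examples and Lower Bounds

All three instances have a single action and $\underline r=0$.

**Proof of Proposition 2.** Take states $1,\dots,100$ and absorbing states $+$ and $-$. The reward is 1 at $+$ and 0 elsewhere. From state $j$, the model moves to $+$ with probability $\sigma(\xi_j)$, where $\sigma$ is the logistic function, and to $-$ otherwise. The data are uniform over $j$ and over the two outcomes. After subtracting a constant,

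$$J(\xi)=\frac1{100}\sum_j\mathrm{KL}\big(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(\sigma(\xi_j))\big).$$

Let $\xi_0=0$ and $\tau=0.02$. Let $\rho(1)=0.99$, with the remaining mass uniform on $2,\dots,100$. The parameter with $\sigma(\xi_1)=0.01$ and all other coordinates zero has loss below $0.017$. Hence $V_\pi^*\le0.015\gamma H$.

GIRO steps along either $\nabla J$ or the least-squares coefficient of $\gamma V(s')+R(s)-V(s)$ on the score $\nabla_\xi\log p_\xi$. At state $j$, the target is $\gamma H(\mathbf 1\{s'=+\}-\sigma(\xi_j))$ and the score is $(\mathbf 1\{s'=+\}-\sigma(\xi_j))e_j$. Both vanish at the absorbing states. Take GIRO's norm bound on the coefficient to be at least $10\gamma H$. The unique solution is then $\gamma H(1,\dots,1)$, with zero residual, so $\epsilon_1=0$.

Both updates preserve equality of the coordinates. Every iterate therefore has a common probability $y=\sigma(\xi_j)$ and value $\gamma Hy$. If its loss is at most $0.12$, Pinsker's inequality gives $y\ge1/2-\sqrt{0.06}>1/4$. Its gap then exceeds $\gamma H/5$.

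Given GEBO's output, define $\xi$ by $\sigma(\xi_j)=q_N(+|j)$. This sends the halting mass to $-$, which preserves the value and does not increase the loss. □

**Proof of Theorem 4.** Put $u_0=1/(4H)$ and $u_1=(1+\sqrt{H/N})u_0\le1/(2H)$. A state is $s=(u,b_1,b_2,\dots)$. Under $\rho$, the variable $u$ is uniform on $\{u_0,u_1\}$, and given $u$ the $b_j$ are independent $\mathrm{Ber}(u)$ variables.

Let $R\equiv1$, let $\mathcal Z$ be a single point, and let $o(s,z)=s$. A model is then a survival probability $e^{-h(s)}$ with $h\ge0$. Its value is $\mathbb E_\rho f(h)$, where $f(h)=1/(1-\gamma e^{-h})$ is convex and decreasing.

Let $\mathcal D$ have density proportional to $-f'(u)$ relative to $\rho$, so that $J=\mathbb E_{\mathcal D}h$. Set $\tau=\mathbb E_{\mathcal D}u$. The family consists of the pretrained model $h_0=0$, the models $h_j=b_j$ for $j\ge1$, and $h_*=u$. All are feasible. All log-ratios between their ensembles lie in $[-1,1]$, so the clipping in (3) is inactive and GEBO's calls are likelihood queries.

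Every query measure $\sigma$ is absolutely continuous with respect to $\rho$. The law of large numbers and bounded convergence give

$$\frac1k\sum_{j=1}^k\int h_j\,d\sigma\to\int h_*\,d\sigma.$$

Every query can therefore be answered, to any positive accuracy, by a member other than $h_*$. Answer in this way. The final aggregate $h$ is then a function of at most $N$ of the $b_j$.

Feasibility of $h$ means that $\mathbb E_\rho[f'(u)(h-u)]\ge0$. Consequently,

$$V_\pi(q)-V_\pi^*\ge\mathbb E_\rho\big[f(h)-f(u)-f'(u)(h-u)\big].$$

Let $\bar h$ be $h$ clipped to $[u_0,u_1]$. By convexity, replacing $h$ with $\bar h$ can only decrease the integrand. For $0\le h\le1/(2H)$, the number $y=\gamma e^{-h}$ satisfies $y\ge3/8$ and $1-y\le3/(2H)$. Hence $f''(h)=y(1+y)/(1-y)^3\ge H^3/8$, and

$$V_\pi(q)-V_\pi^*\ge\frac{H^3}{16}\,\mathbb E_\rho(\bar h-u)^2.$$

We finish with Le Cam's two-point argument (Tsybakov, 2009). Let $P_0,P_1$ be the laws of the observed bits given $u_0,u_1$. Since $(u_1-u_0)^2=1/(16HN)$,

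$$\mathrm{KL}(P_1\|P_0)\le\frac{N(u_1-u_0)^2}{u_0(1-u_0)}\le\frac27.$$

Pinsker's inequality gives $\int\min\{dP_0,dP_1\}\ge1/2$. Using $(\bar h-u_0)^2+(\bar h-u_1)^2\ge(u_1-u_0)^2/2$, we obtain

$$\mathbb E_\rho(\bar h-u)^2\ge\frac{(u_1-u_0)^2}4\int\min\{dP_0,dP_1\}\ge\frac1{128HN}.$$

The gap is therefore at least $H^2/(2048N)$. □

**Proof of Proposition 3.** Given a Boolean formula in $n$ variables, let the next state be $\mathcal N(\xi,I_n)$ from every state. Let the data move from the origin to $\mathcal N(0,I_n)$, and choose $\tau$ so that $\Xi=\{\|\xi\|\le n^{3/2}\}$. This is an instance of (6) with $L=3+4n^3$. Put $R(s)=0$ if the signs of $s$ satisfy the formula or if $s_1\ge2n^{3/2}$, and $R(s)=1$ otherwise. Then

$$V_\pi(p_\xi)=\mathbb E_\rho R+\gamma H\,\mathbb E_{\mathcal N(\xi,I)}R.$$

Suppose that the formula is satisfiable. Taking $\xi$ to be $n$ times a satisfying sign vector gives $\mathbb E_{\mathcal N(\xi,I)}R\le ne^{-n^2/2}$. A sample from an output with expected gap at most $\gamma H/2$ therefore has zero reward with probability at least $1/2-o(1)$.

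For every $\xi\in\Xi$, the event $s_1\ge2n^{3/2}$ has probability at most $e^{-n^3/2}$. The signs of the sample thus satisfy the formula with probability at least $1/2-o(1)$. Checking them gives an RP algorithm for satisfiability. □
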